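\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\stackrel{D}{\longrightarrow}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\logit}{logit}

\title{Limit Theory for Self-Normalized Change-Point Estimators\\
in High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: In this article, we find the limiting distribution of
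the change-point estimator that maximizes an $L_q$-norm based self-normalized
statistic, for every even $q$. To first order the numerator of the statistic
plays no role, and the estimator minimizes the self-normalizer. If $\gamma$ is
the signal-to-noise ratio, the relative error has exact order $\gamma^{-1/q}$.
The limit is an explicit function of two normal variables and has an atom of
mass $1/4$ at zero. On the atom, provided the signal is not too strong, the
estimator converges at the faster rate $\gamma^{-2/(2q-1)}$ to a Chernoff-type
limit. The upper bound $\gamma^{-1/q}$ holds in finite samples under second
moments and arbitrary covariance, whereas the earlier bound was
$\gamma^{-1/4+\kappa}$ and covered only $q=2$. We also obtain a confidence set
that needs no nuisance estimation, and show that under weak signals a large $q$
pulls the estimator to the middle of the sample. For the classical
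self-normalized estimator in a univariate time series with a fixed jump, the
error is bounded with limiting probability $1/4$ and is of order $\sqrt n$
otherwise.

\section{Introduction}

Self-normalization (SN) removes an unknown variance from a change-point test by
dividing by a functional of the data whose limit is random. \cite{sz} introduced
the construction for time series. \cite{wzvs} combined it with the U-statistic of
\cite{cq} to handle high-dimensional means. \cite{zws} extended it to the
$L_q$-norm statistics of \cite{he}, so that sparse and dense changes can both be
detected. When such a test rejects, the split at which the statistic is largest
is reported as the location of the change.

For estimators that are not self-normalized, the distribution of the error is
well understood. The typical limit is the maximizer of a two-sided Brownian
motion with triangular drift; see \cite{bai} for time series and \cite{ws} for
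high-dimensional data. For SN estimators we know only of consistency results,
such as that of \cite{jzs}, and upper bounds. Two bounds are closest to our work.
\citet[Theorem 3.1]{zws} proved that the relative error is
$o_p(\gamma^{-1/4+\kappa})$ for $q=2$ and every small $\kappa>0$, and left
general $q$ open. For a jump of size $\delta$ in a univariate parameter of a time
series, \citet[Theorem 2.1]{zjs} bounded the error by $O_p(\sqrt n/|\delta|)$
observations. They remarked that a rate of this kind is hard to improve because
of the complexity of the self-normalizer.

We ask which part of the ratio locates the change, and where it puts it. The
answer is that the denominator does, through a cancellation. Moving the split
past the change contaminates one of the two subsamples and adds a deterministic
curve to its noise path. A large curve inflates the self-normalizer, and this
gives consistency. A small curve \emph{deflates} it whenever its inner product
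with the noise path is negative. The estimator then moves away from the change
until it has cancelled as much noise as it can. The two sides offer this
opportunity independently, each with probability $1/2$. With probability $1/4$
neither does, and the estimator stays much closer to the change.

Our contributions are as follows. First, we prove a finite-sample error bound for
every even $q$ under second moments only. Second, we derive the limiting
distribution, which shows that the bound is sharp and yields a confidence set.
Third, we resolve the atom of this distribution on a finer scale. Fourth, we
show that under weak signals the estimator concentrates within $O(1/q)$ of the
middle of the sample, wherever the change is. This bears on the accuracy of $q=6$
in the simulations of \cite{zws}, for which they asked for an explanation.
Finally, we obtain the limit for the statistic of \cite{sz}, which shows that the
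rate of \cite{zjs} cannot be improved for a change in mean.

Section~\ref{s2} contains the rates and limiting distributions for fixed $q$.
Section~\ref{s3} treats large $q$ and univariate time series, and
Section~\ref{s4} concludes. The proofs are in the supplement.

\section{Location Estimators and Theoretical Properties}\label{s2}

We observe
\[
X_t=\mu+\Delta\,\one(t>k^*)+Z_t\in\R^p,\qquad t=1,\dots,n,
\]
where $\Delta=(\delta_1,\dots,\delta_p)^T\neq0$ and the $Z_t$ are i.i.d.\ with
mean zero and covariance $\Sigma\ne0$. All of these may depend on $n$. The
integer $q\ge2$ is even, $\|\cdot\|_q$ is the entrywise $L_q$ norm of a vector or
matrix, and $\sum^*$ runs over pairwise distinct indices. We write
$x_\pm=\max(\pm x,0)$, and $\mathrm{Be}$ is the beta function. Limits are taken
as $n\wedge p\to\infty$ unless stated otherwise.

\subsection{The Estimators}

The statistic of \cite{zws} is built from
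\begin{align*}
U_{n,q}(t;s,e)&=\sum_{l=1}^p\ \sum^*_{s\le i_1,\dots,i_q\le t}\
\sum^*_{t<j_1,\dots,j_q\le e}\ \prod_{a=1}^q(X_{i_a,l}-X_{j_a,l}),\\
W_{n,q}(k)&=\frac1n\sum_{t\le k}U_{n,q}(t;1,k)^2
+\frac1n\sum_{t>k}U_{n,q}(t;k+1,n)^2,
\end{align*}
where empty sums are zero. Put $T_{n,q}(k)=U_{n,q}(k;1,n)^2/W_{n,q}(k)$, with
$0/0=0$ and $x/0=\infty$ for $x>0$. Their estimator, and its counterpart without
the self-normalizer, are
\[
\hat k_q=\argmax_{2q\le k\le n-2q}T_{n,q}(k),\qquad
\tilde k_q=\argmax_{2q\le k\le n-2q}U_{n,q}(k;1,n).
\]
Ties go to the smallest maximizer. The signal-to-noise ratio and the associated
length scale are
\[
\gamma_{n,q}=\frac{n^{q/2}\|\Delta\|_q^q}{\|\Sigma\|_q^{q/2}},\qquad
m_{n,q}=n\gamma_{n,q}^{-1/q}=\frac{\sqrt n\,\|\Sigma\|_q^{1/2}}{\|\Delta\|_q}.
\]
The interaction of signal and noise is measured by
\[
\rho_c^2=\frac{\sum_{l,l'}\delta_l^c\delta_{l'}^c\Sigma_{ll'}^{q-c}}
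{\|\Delta\|_q^{2c}\|\Sigma\|_q^{q-c}},\qquad c=0,\dots,q-1.
\]
We have $\rho_0=1$, and $\rho_c\le1$ by H\"older's inequality.

\subsection{Rate of Convergence}

The first result needs no assumption beyond the model.

\begin{theorem}\label{rate}
Suppose $\min(k^*,n-k^*)\ge\max(\epsilon n,2q)$ for some $\epsilon>0$. There is a
constant $C$, depending only on $q$ and $\epsilon$, such that for all $x\ge1$,
\begin{align*}
\text{\rm(i)}\quad&P\big(|\hat k_q-k^*|\ge\max(xm_{n,q},q)\big)\le Cx^{-2},\\
\text{\rm(ii)}\quad&P\Big(|\tilde k_q-k^*|\ge
xn\sum_{c=0}^{q-1}\rho_c^2\gamma_{n,q}^{-2(q-c)/q}\Big)\le Cx^{-1}.
\end{align*}
\end{theorem}

\begin{remark}
For $q=2$, part (i) replaces the rate $\gamma_{n,2}^{-1/4+\kappa}$ of \cite{zws}
by $\gamma_{n,2}^{-1/2}$, up to one observation, and removes their trace and
cumulant conditions. In particular it covers compound symmetric covariances.
Part (ii) gives relative error $O_p(\gamma_{n,q}^{-2/q})$ at worst, the square of
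the rate in (i). For $q=2$, its term $\gamma_{n,2}^{-2}$ is the rate that
\cite{ws} obtained for a weighted version of $\tilde k_2$.
\end{remark}

\subsection{Limiting Distribution}

From now on $k^*=\lfloor n\tau\rfloor$ with $\tau\in(0,1)$ fixed. We use the weak
dependence condition of \cite{zws}.

\begin{assumption}\label{A}
There are constants $c_0>0$, $C_0<\infty$ and $\nu>2$, free of $n$, such that
$\Sigma_{ll}\ge c_0$ and $\E Z_{1,l}^8\le C_0$ for all $l$, and
\[
|\cum(Z_{1,l_1},\dots,Z_{1,l_h})|\le
C_0\big(1\vee\max_{i,j}|l_i-l_j|\big)^{-\nu},\qquad h=2,\dots,8.
\]
\end{assumption}

Let $g$ be the continuous centered Gaussian process on $[0,1]$ with covariance
$q!\,\Gamma(u,v)^q$, where $\Gamma$ is symmetric and
\[
\Gamma(u,v)=\begin{cases}
\tau u(\tau-v),&u\le v\le\tau,\\
(1-\tau)(u-\tau)(1-v),&\tau\le u\le v,\\
0,&u<\tau<v.
\end{cases}
\]
This is the limiting noise path inside $W_{n,q}(k^*)$. Let $\omega(u)=u$ for
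$u\le\tau$ and $\omega(u)=1-u$ for $u>\tau$. Define
$\xi_1=\int_0^\tau g\omega^q$, $\xi_2=\int_\tau^1g\omega^q$ and
\[
\mathcal W(x)=\int_0^\tau(g+x_+^q\omega^q)^2+\int_\tau^1(g+x_-^q\omega^q)^2,
\qquad x\in\R.
\]

\begin{theorem}\label{limit}
Suppose Assumption~\ref{A} holds, $\gamma_{n,q}\to\infty$ and
$m_{n,q}\to\infty$. Then
\[
\frac{\hat k_q-k^*}{m_{n,q}}\dto\Xi_q:=\argmin_{x\in\R}\mathcal W(x).
\]
In terms of the independent standard normal variables
$N_j=-\xi_j/\sqrt{\var\xi_j}$,
\begin{equation}\label{Xi}
\Xi_q=\begin{cases}
\sqrt\tau\,(\kappa_qN_1)^{1/q},&\tau^\lambda N_1>\max\{0,(1-\tau)^\lambda N_2\},\\
-\sqrt{1-\tau}\,(\kappa_qN_2)^{1/q},&(1-\tau)^\lambda N_2>\max\{0,\tau^\lambda N_1\},\\
0,&N_1<0,\ N_2<0,
\end{cases}
\end{equation}
where $\lambda=(3q+1)/2$ and $\kappa_q^2=2(2q+1)\,q!\,\mathrm{Be}(3q+2,q+1)$. In
particular $P(\Xi_q=0)=1/4$. If the conditions hold for finitely many $q$, the
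convergence is joint and the limits are independent.
\end{theorem}

\begin{remark}
The theorem covers every signal from the detection threshold of the test up to
$\|\Delta\|_q=o(\sqrt n\,p^{1/(2q)})$, with no condition on its sparsity. If
$\Sigma=I_p$ and $\Delta$ has $d$ nonzero entries equal to $\delta$, then
$m_{n,q}=\sqrt n\,|\delta|^{-1}(\sqrt p/d)^{1/q}$. A larger $q$ therefore
localizes better when $d=o(\sqrt p)$ and worse when $\sqrt p=o(d)$. The error
tends to point toward the nearer end of the sample, because
\[
P(\Xi_q>0)=\frac14+\frac1{2\pi}\arctan\Big\{\Big(\frac\tau{1-\tau}\Big)^\lambda\Big\}.
\]
\end{remark}

The scale $m_{n,q}$ is unknown, but the test statistic
$\widetilde T_{n,q}=T_{n,q}(\hat k_q)$ can take its place. Let
$c_{q,\alpha}(\tau)$ be the $(1-\alpha)$-quantile of
$\Pi=\tau(1-\tau)|\Xi_q|\,\mathcal W(\Xi_q)^{-1/(2q)}$, whose law depends only on
$q$ and $\tau$.

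\begin{corollary}\label{ci}
Under the conditions of Theorem~\ref{limit},
$\widetilde T_{n,q}^{1/(2q)}|\hat k_q/n-\tau|\dto\Pi$. For $0<\alpha<3/4$, the set
\[
\big\{r\in(0,1):\ \widetilde T_{n,q}^{1/(2q)}|\hat k_q/n-r|\le c_{q,\alpha}(r)\big\}
\]
contains $\tau$ with probability tending to $1-\alpha$.
\end{corollary}

\subsection{Behavior on the Atom}

When $\xi_1$ and $\xi_2$ are both positive, contamination increases the
self-normalizer in both directions. The error is then set by the local
fluctuations of the self-normalizer. Let
\[
\ell_{n,q}=n\gamma_{n,q}^{-2/(2q-1)},\qquad
\zeta^2=q\,q!\int_0^1\!\!\int_0^1g(u)g(v)\omega(u)\omega(v)\Gamma(u,v)^{q-1}\,du\,dv,
\]
and let $B$ be a two-sided standard Brownian motion independent of $g$.

\begin{theorem}\label{atom}
Suppose Assumption~\ref{A} holds, $\gamma_{n,q}\to\infty$, $\ell_{n,q}\to\infty$
and $\gamma_{n,q}^{2q-2}=o(p^{2q-1})$. Then
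$(\hat k_q-k^*)/\ell_{n,q}\dto\Theta_q$ in $[-\infty,\infty]$, where
$\Theta_q=\pm\infty$ on $\{\pm\Xi_q>0\}$ and
\[
\Theta_q=\argmin_{z\in\R}\big\{\zeta B(z)+\xi_1z_+^q+\xi_2z_-^q\big\}
\quad\text{on }\{\Xi_q=0\}.
\]
Moreover $P(\Theta_q=0)=0$.
\end{theorem}

\begin{remark}
The last condition holds if $\gamma_{n,q}=O(p)$. For $q=2$ the relative error has
order $\gamma_{n,2}^{-1/2}$ with limiting probability $3/4$ and order
$\gamma_{n,2}^{-2/3}$ otherwise. In the second case the limit is a mixture of
asymmetric versions of the distribution of \cite{ch}. For every $q$,
Theorems~\ref{rate}(ii) and \ref{atom} imply that
$|\tilde k_q-k^*|/|\hat k_q-k^*|\to0$ in probability. Thus dropping the
self-normalizer improves the rate even on the atom. Atoms and roots of normal
variables also occur in likelihood theory with singular information
\citep{rcbr}, where the parameter likewise enters through a power.
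\end{remark}

\section{Large Orders and Time Series}\label{s3}

\subsection{Attraction to the Center}

We now turn to signals that are too weak for the statistics of high order. Let
$Y$ be the stationary centered Gaussian process on $\R$ with covariance
$e^{-2|s-s'|}$.

\begin{theorem}\label{center}
Suppose Assumption~\ref{A} holds, and allow $\Delta=0$. Suppose that
$\gamma_{n,q}\to\gamma_q<\infty$ for all large even $q$, and that
$\gamma_q^{1/q}=o(\sqrt q)$ as $q\to\infty$. Then, whatever the value of $\tau$,
\[
\lim_{q\to\infty}\limsup_{n\wedge p\to\infty}
\Big|\E\varphi\Big(q\Big(\frac{\hat k_q}n-\frac12\Big)\Big)-\E\varphi(\Lambda)\Big|=0,
\qquad \Lambda=\argmax_{s\in\R}\frac{Y(s)^2}{\cosh(6s)},
\]
for every bounded continuous $\varphi$.
\end{theorem}

For example, take $\Sigma=I_p$ and $\delta_l=n^{-1/2}p^{-1/5}$ for all $l$. Then
$\gamma_{n,q}=p^{1/2-q/5}$. The estimator $\hat k_2/n$ is consistent for $\tau$,
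while the estimators of high order lie within $O_p(1/q)$ of $1/2$.

\begin{remark}
The single change-point experiments of \cite{zws} all have $\tau=1/2$. By
Theorem~\ref{center}, an estimator of high order looks accurate in that design
even when there is no change at all. Their reported errors fit this reading. For
the weakest dense signal, the root mean squared errors across four covariance
structures are $0.043$--$0.050$ for $q=4$ and $0.031$--$0.033$ for $q=6$. In all
eight cases $q$ times the error lies between $0.17$ and $0.20$. For the strongest
dense signal with $\Sigma=I_p$, the errors for $q=2,4,6$ are $0.021$, $0.023$ and
$0.026$, in the order predicted by Theorem~\ref{limit}. Since $q\le6$ there, the
comparison is only suggestive.
\end{remark}

\subsection{The Univariate Estimator}

Let $p=1$ and $\Delta=\delta$, and allow the $Z_t$ to be dependent. Write
$S_k=Z_1+\dots+Z_k$. The statistic of \cite{sz} is obtained from $T_{n,q}(k)$ by
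replacing $U_{n,q}(t;s,e)$ with $\sum_{i=s}^t(X_i-\bar X_{s:e})$ for
$s\le t\le e$, where $\bar X_{s:e}$ is the mean of $X_s,\dots,X_e$. Let
$\hat k_{SZ}$ be its maximizer over $1\le k<n$.

\begin{theorem}\label{scalar}
Suppose that $n^{-1/2}S_{\lfloor n\cdot\rfloor}$ converges weakly to a Brownian
motion with variance $\sigma^2>0$ as $n\to\infty$, that $n\delta^2\to\infty$,
and that $\delta^2=o(n)$. Then $|\delta|(\hat k_{SZ}-k^*)/(\sigma\sqrt n)$
converges in distribution to the right side of \eqref{Xi} with $q=1$, $\lambda=1$
and $\kappa_1^2=1/5$.

If also $\E\max_{|k-k^*|\le m}(S_k-S_{k^*})^2\le Cm$ for all $m$ and $n$, then
\[
P(|\hat k_{SZ}-k^*|\le a_n)\to\tfrac14\qquad\text{whenever }
a_n\delta^2\to\infty\text{ and }a_n=o(\sqrt n/|\delta|).
\]
\end{theorem}

Hence $\hat k_{SZ}$ attains the least squares rate $\delta^{-2}$ of \cite{bai}
with limiting probability exactly $1/4$. Otherwise its error has the order of the
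upper bound of \cite{zjs}.

\section{Conclusion}\label{s4}

The maximizer of an SN statistic is governed by its denominator. This accounts
for its slow rate, for the atom in its limit and, at high orders, for its
attraction to the middle of the sample. Our results support using the ratio for
testing and the numerator for dating, in line with the refinement step of
\cite{zjs}. They also show that location estimators should be compared at
off-center changes.

The errors in our first-order expansion are bounded by terms that include
$\gamma_{n,q}^{-1/(2q)}$ and $p^{-1/(2q)}$, so convergence may be slow. We have
not studied the finite-sample coverage of Corollary~\ref{ci}. The fine structure
of the atom for signals stronger than those in Theorem~\ref{atom}, and the case
of several changes, remain open.

\newpage
\noindent{\bf\large Supplement}

\section{Technical Appendix}

We drop $q$ from the notation and write $\gamma$, $m_n$, $\ell_n$, $\hat k$ and
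$T(k)$. Let $[x]_q=x(x-1)\cdots(x-q+1)$ for integers $x\ge q$, and $[x]_q=0$ for
$x<q$. Let $S_k=\sum_{i\le k}Z_i$, and let
$\langle f,f'\rangle_n=n^{-1}\sum_{t=1}^nf(t)f'(t)$, with norm $\|\cdot\|_n$. Put
$b_n=n^{3q/2}\|\Sigma\|_q^{q/2}$ and $D=U_{n,q}/b_n$. Then
\[
T(k)=\frac{D(k;1,n)^2}{w(k)},\qquad
w(k)=\|D(\cdot\,;1,k)\|_n^2+\|D(\cdot\,;k+1,n)\|_n^2.
\]
Write $D=D_0+\dots+D_q$, where $D_c$ is homogeneous of degree $c$ in $\Delta$.
Let $w_0$ be $w$ computed from $D_0$, so that $w(k^*)=w_0(k^*)$. Counting indices
gives the deterministic part
\begin{equation}\label{Dq}
D_q(t;s,e)=\gamma n^{-2q}\,[(t\wedge k^*)-s+1]_q\,[e-(t\vee k^*)]_q .
\end{equation}

For the other parts, let $\phi(i,j)=\one(s\le i\le t<j\le e)$,
$\psi(i,j)=\phi(i,j)-\phi(j,i)$ and $\chi_i=\one(i>k^*)$. Fix $c<q$ and put
$d=q-c$. Expand the product in $U_{n,q}$ and interchange $i_a$ and $j_a$ in each
term that contains $Z_{j_a,l}$. This gives
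\begin{equation}\label{Dc}
D_c(t;s,e)=\frac1{b_n}\sum^*_{i_1,\dots,i_d}A(i)\,h_c(i),\qquad
h_c(i)=\sum_l\delta_l^cZ_{i_1,l}\cdots Z_{i_d,l},
\end{equation}
where
\[
A(i)=\binom qc\sum^*\ \prod_{a\le d}\psi(i_a,j_a)
\prod_{a>d}\phi(i_a,j_a)(\chi_{i_a}-\chi_{j_a}).
\]
The last sum is over the remaining $q+c$ indices, which are distinct from each
other and from $i_1,\dots,i_d$. The points $s-1,t,e,k^*$ cut $\{1,\dots,n\}$ into
intervals, which we call blocks. Permutations within blocks preserve $\phi$ and
$\chi$. Hence $A$ is constant on the distinct tuples in any product of blocks.

\begin{lemma}\label{max}
For sets $K_1,\dots,K_d\subset\{1,\dots,n\}$, let $M_c(K_1,\dots,K_d)$ be the
maximum over all intervals $I_1,\dots,I_d$ of
$n^{q+c}b_n^{-1}\big|\sum^*_{i_a\in I_a\cap K_a}h_c(i)\big|$. Then
\[
\E M_c(K_1,\dots,K_d)^2\le C_q\,\rho_c^2\gamma^{2c/q}\prod_{a=1}^d\frac{|K_a|}n.
\]
\end{lemma}

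\begin{proof}
By inclusion--exclusion it suffices to take $I_a=[1,k_a]$. We use the decoupling
inequality of \citet[Theorem 3.1.1]{dg}. It states that, for kernels $H_i$ with
values in a separable Banach space and independent copies $(Z_i^{(a)})_i$ of the
sample,
\[
\E\Big\|\sum^*H_i(Z_{i_1},\dots,Z_{i_d})\Big\|^2\le
C_d\,\E\Big\|\sum^*H_i(Z^{(1)}_{i_1},\dots,Z^{(d)}_{i_d})\Big\|^2 .
\]
Apply it to the vector of partial sums indexed by $(k_1,\dots,k_d)$, with the
maximum norm. The decoupled sum is a martingale in $k_a$ when the other copies
are held fixed. Doob's inequality, used once for each $a$, bounds its expected
squared maximum by $4^d$ times the second moment of the complete sum. The terms
of that sum are orthogonal, and each has variance
$v_c^2=\sum_{l,l'}\delta_l^c\delta_{l'}^c\Sigma_{ll'}^d$. Finally,
$n^{q+c}n^{d/2}v_c/b_n=\rho_c\gamma^{c/q}$.
\end{proof}

Let $m(s,e)=\{\min(k^*-s+1,e-k^*)\}_+$, the number of observations of $[s,e]$ on
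the shorter side of the change. Let $\Omega_c(m)$ be the maximum of
$|D_c(t;s,e)-D_c(t';s',e')|$ over all triples $(s-1,t,e)$ and $(s'-1,t',e')$
whose corresponding entries are either equal or both within $m$ of $k^*$.

\begin{lemma}\label{exp}
For $0\le c<q$ there are random variables $\eta_c$ with
$\E\eta_c^2\le C_q\rho_c^2$ such that
\begin{equation}\label{size}
|D_c(t;s,e)|\le\eta_c\{m(s,e)/m_n\}^c\quad\text{for all }t,s,e,
\end{equation}
where $0^0=1$. Furthermore, for all $m>0$,
\begin{equation}\label{mod}
\E\Omega_c(m)^2\le C_q\rho_c^2\gamma^{2c/q}\frac mn,\qquad
\E\max_{|k-k^*|\le m}|w_0(k)-w_0(k^*)|\le C_q\sqrt{\frac mn}.
\end{equation}
Under Assumption~\ref{A}, $\rho_c^2\le Cp^{-1/q}$ for $1\le c<q$.
\end{lemma}

\begin{proof}
At most $n\,m(s,e)$ pairs have $\phi(i,j)(\chi_i-\chi_j)\neq0$, so
$|A|\le\binom qcn^qm(s,e)^c$. Split \eqref{Dc} into products of blocks. Then
\eqref{size} holds with $\eta_c=C_q\gamma^{-c/q}M_c$, where every $K_a$ is
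$\{1,\dots,n\}$, and Lemma~\ref{max} bounds $\E\eta_c^2$.

For \eqref{mod} we may assume $1\le m\le n$. Let $K=(k^*-m,k^*+m]$. The functions
$\phi$ of the two triples agree at $(i,j)$ unless $i$ or $j$ is in $K$. The
difference of the two coefficient arrays is therefore $O(n^{q+c-1}m)$ when none
of $i_1,\dots,i_d$ is in $K$, and it is $O(n^{q+c})$ otherwise. Refine the blocks
by both triples and by the ends of $K$. On products of blocks of the second kind,
apply Lemma~\ref{max} with one $K_a$ equal to $K$. This proves the first bound.
The second follows from $|w_0(k)-w_0(k^*)|\le4\eta_0\Omega_0(m)$ and the
Cauchy--Schwarz inequality.

Under Assumption~\ref{A}, the rows of $(\Sigma_{ll'}^d)$ are uniformly absolutely
summable and $\|\Sigma\|_q^q\ge c_0^qp$. Hence
$v_c^2\le C\|\Delta\|_{2c}^{2c}\le Cp^{(1-2c/q)_+}\|\Delta\|_q^{2c}$, which gives
$\rho_c^2\le Cp^{-\min(c,q-c)/q}$. This last calculation is that of
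\citet[Lemma 6.1]{zws}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
(i) By \eqref{Dq} there is $c_*\in(0,1]$, depending only on $q$ and $\epsilon$,
such that
\[
0\le D_q(k;1,n)\le\gamma,\qquad D_q(k^*;1,n)\ge c_*\gamma,\qquad
\|D_q(\cdot\,;1,k^*+m)\|_n\ge c_*(m/m_n)^q
\]
for $q\le m\le n-k^*$. For the last bound, keep the terms $k^*/2\le t\le k^*$ and
use $[m]_q\ge q!\,q^{-q}m^q$. The same bound holds for
$\|D_q(\cdot\,;k^*-m+1,n)\|_n$ when $q\le m\le k^*$.

We may assume $xm_n\le n$, since otherwise the event is empty. Put
$\eta=\sum_{c<q}\eta_c$ and $\theta=c_*^2/9$, and suppose $\eta\le\theta x$. If
$m\ge xm_n$ and $m(s,e)\le m$, then \eqref{size} gives
\[
|D(t;s,e)-D_q(t;s,e)|\le\eta(m/m_n)^{q-1}\le\theta(m/m_n)^q.
\]
Taking $m=n$ shows that $|D(k;1,n)|\le2\gamma$ for all $k$, and that
$D(k^*;1,n)\ge c_*\gamma/2$. Taking $m=|k-k^*|\ge\max(xm_n,q)$ shows that
$w(k)^{1/2}\ge c_*x^q/2$. Also $w(k^*)^{1/2}\le\eta_0\le\theta x$. For every such
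$k$ we obtain
\[
T(k)^{1/2}\le\frac{4\gamma}{c_*x^q}<\frac{c_*\gamma}{2\theta x}\le T(k^*)^{1/2}.
\]
The probability in (i) is thus at most $P(\eta>\theta x)\le Cx^{-2}$.

(ii) For $k\le k^*$ we have $[k]_q/[k^*]_q\le k/k^*$, and similarly on the other
side. So \eqref{Dq} gives $D_q(k^*;1,n)-D_q(k;1,n)\ge c_*\gamma|k-k^*|/n$. The
event $m\le|\tilde k-k^*|<2m$ therefore implies
$\sum_{c<q}\Omega_c(2m)\ge c_*\gamma m/n$. By \eqref{mod}, its probability is at
most $C(n/m)\sum_{c<q}\rho_c^2\gamma^{-2(q-c)/q}$. Summing over dyadic multiples
of the threshold in (ii) completes the proof.
\end{proof}

The remaining proofs use the following result of \citet[Theorem 2.2]{zws}. Under
Assumption~\ref{A}, the process
$D_0(\lfloor nr\rfloor;\lfloor na\rfloor+1,\lfloor nb\rfloor)$ converges weakly,
in the supremum norm, to a continuous centered Gaussian process $G(r;a,b)$. The
convergence is joint over finitely many even $q$, with independent limits. For
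$a\le r_1\le r_2$, $b_1\le b_2$ and $r_j\le b_j$,
\begin{equation}\label{cov}
\cov\{G(r_1;a,b_1),G(r_2;a,b_2)\}=q!\{(r_1-a)(b_1-r_2)_+(b_2-a)\}^q.
\end{equation}
The limit inherits from $D_0$ its invariance in law under time reversal and its
independence over disjoint segments. We may therefore take $g(u)=G(u;0,\tau)$ for
$u\le\tau$ and $g(u)=G(u;\tau,1)$ for $u>\tau$.

We also use Lemma 2.6 of \cite{kp}: a continuous Gaussian process on a
$\sigma$-compact metric space, all of whose increments have positive variance,
almost surely attains its supremum at no more than one point.

\begin{proof}[Proof of Theorem~\ref{limit} and Corollary~\ref{ci}]
Define
\[
\xi_{1n}=\frac1n\sum_{t\le k^*}D_0(t;1,k^*)\Big(\frac tn\Big)^q,\qquad
\xi_{2n}=\frac1n\sum_{t>k^*}D_0(t;k^*+1,n)\Big(1-\frac tn\Big)^q.
\]
Then $(w(k^*),\xi_{1n},\xi_{2n})\dto(\int g^2,\xi_1,\xi_2)$. Put
$\beta_1=\tau^{2q+1}/(2q+1)$ and $\beta_2=(1-\tau)^{2q+1}/(2q+1)$.

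Fix $L$ and let $k=k^*+m$ with $0\le m\le Lm_n=o(n)$. By \eqref{Dq},
$D_q(t;1,k)=([m]_q/m_n^q)([t]_q/n^q)$ for $t\le k^*$. For the $m$ values of $t$
in $(k^*,k]$ it lies between $0$ and $[m]_q/m_n^q$. Since $\eta_0=O_p(1)$ and
$\Omega_0(Lm_n)=o_p(1)$, we have, uniformly in $m$,
\begin{equation}\label{inner}
\begin{split}
\langle D_0(\cdot\,;1,k),D_q(\cdot\,;1,k)\rangle_n
&=\frac{[m]_q}{m_n^q}\{\xi_{1n}+o_p(1)\},\\
\|D_q(\cdot\,;1,k)\|_n^2&=\frac{[m]_q^2}{m_n^{2q}}\{\beta_1+o(1)\}.
\end{split}
\end{equation}
The terms $D_1,\dots,D_{q-1}$ are uniformly $o_p(1)$ on $[1,k]$ by
Lemma~\ref{exp}, and $D=D_0$ on $[k+1,n]$. The case $k<k^*$ is symmetric. As
$m_n\to\infty$, it follows that $w(k)=\mathcal W_n((k-k^*)/m_n)+o_p(1)$ uniformly
over $|k-k^*|\le Lm_n$, where
\[
\mathcal W_n(x)=w(k^*)+2\xi_{1n}x_+^q+\beta_1x_+^{2q}+2\xi_{2n}x_-^q+\beta_2x_-^{2q}.
\]
The coefficients of $\mathcal W_n$ converge in law to those of $\mathcal W$. On
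the same range, \eqref{Dq} and \eqref{size} give
\begin{equation}\label{num}
D(k;1,n)/\gamma=\{\tau(1-\tau)\}^q+o_p(1)\quad\text{uniformly}.
\end{equation}

We next minimize $\mathcal W$. By \eqref{cov},
\[
\var\xi_1=2q!\int_0^\tau\!\!\int_0^v\{\tau u(\tau-v)\}^qu^qv^q\,du\,dv
=\frac{\tau^{5q+2}\kappa_q^2}{(2q+1)^2}.
\]
The variable $\xi_2$ is independent of $\xi_1$, and its variance has $1-\tau$ in
place of $\tau$. On $x\ge0$ the minimum is attained at
$x^q=(\xi_1)_-/\beta_1=\tau^{q/2}\kappa_q(N_1)_+$, and it lies below
$\mathcal W(0)$ by $\tau^{3q+1}\kappa_q^2(N_1)_+^2/(2q+1)$. Comparing with the
minimum on $x\le0$ shows that the minimizer is almost surely unique and equals
\eqref{Xi}. Also $\min\mathcal W\ge\min(\int_0^\tau g^2,\int_\tau^1g^2)>0$.

By Theorem~\ref{rate}, $\hat x=(\hat k-k^*)/m_n$ is tight. For each fixed $x$,
the inequality $T(\hat k)\ge T(k^*+\lfloor xm_n\rfloor)$ and \eqref{num} give
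$\mathcal W_n(\hat x)\le\mathcal W_n(x)+o_p(1)$. In any joint subsequential
limit, $\hat x$ therefore minimizes $\mathcal W$. Hence
\begin{equation}\label{joint}
\big(\hat x,\ \gamma^{-2}T(\hat k),\ \xi_{1n},\ \xi_{2n}\big)\dto
\Big(\Xi_q,\ \frac{\{\tau(1-\tau)\}^{2q}}{\mathcal W(\Xi_q)},\ \xi_1,\ \xi_2\Big).
\end{equation}
The argument applies to finitely many $q$ at once, which proves the theorem.

The convergence to $\Pi$ follows from \eqref{joint}. For the coverage it suffices
to show that $\Pi$ has no atom at any $c>0$. Given $g$ on $[0,\tau]$, the event
$\{\Xi_q>0,\Pi=c\}$ forces $\int_\tau^1g^2$ to take one particular value. This
integral is independent of $g$ on $[0,\tau]$ and is a nonzero weighted sum of
independent $\chi_1^2$ variables. The event thus has probability zero. The case
$\Xi_q<0$ is symmetric.
\end{proof}

For Theorem~\ref{atom}, put $\varepsilon=\gamma^{-1/(2q-1)}$. The scale $\ell_n$
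balances fluctuation against contamination:
$\sqrt{\ell_n/n}=(\ell_n/m_n)^q=\varepsilon$.

\begin{lemma}\label{local}
Under the conditions of Theorem~\ref{atom}, $\zeta>0$ almost surely, and
\[
\frac{w_0(k^*+\lfloor z\ell_n\rfloor)-w_0(k^*)}{2\varepsilon}
\]
converges weakly to $\zeta B(z)$, uniformly on compact sets and jointly with
$(\xi_{1n},\xi_{2n})$.
\end{lemma}

\begin{proof}
The variable $\zeta^2$ is a nonnegative definite quadratic form in $g$ with
positive mean, so it is almost surely positive. Fix $L$. Put
$m=\lceil L\ell_n\rceil$, $k_\pm=k^*\pm m$ and $K=(k_-,k_+]$, so that
$m/n=O(\varepsilon^2)$.

\emph{Step 1: linearization in the observations of $K$.} For $c=0$ the
coefficient in \eqref{Dc} is $A(i)=\prod_aF_{t,s,e}(i_a)+O(n^{q-1})$, where
\[
F_{t,s,e}(i)=\sum_j\psi(i,j)=(e-t)\one(s\le i\le t)-(t-s+1)\one(t<i\le e).
\]
For $t\le k_-$ let $f_t=F_{t,1,k_-}/n$ and $g_n(t)=D_0(t;1,k_-)$. For $t>k_+$ let
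$f_t=F_{t,k_++1,n}/n$ and $g_n(t)=D_0(t;k_++1,n)$. Define $H(t)\in\R^p$ by
\[
H_l(t)=n^{-(q-1)/2}\|\Sigma\|_q^{-q/2}\sum^*_{i_1,\dots,i_{q-1}}\
\prod_{a=1}^{q-1}f_t(i_a)Z_{i_a,l}.
\]
For $k_-\le k\le k_+$ we have
\begin{align*}
F_{t,1,k}&=nf_t-t\,\one_{(k_-,k]}+O(m),&&t\le k_-,\\
F_{t,k+1,n}&=nf_t+(n-t)\one_{(k,k_+]}+O(m),&&t>k_+.
\end{align*}
Multiply out $\prod_aF(i_a)$. The coefficients that are $O(n^{q-1}m)$, and those
that contain two indicators of subsets of $K$, are constant on products of
blocks. By Lemma~\ref{max} they contribute $O_p(m/n)$, uniformly in $t$ and $k$.
Therefore
\begin{align*}
D_0(t;1,k)&=g_n(t)-q\,\omega(t/n)H(t)^T(S_k-S_{k_-})/\sqrt n+O_p(\varepsilon^2),
&&t\le k_-,\\
D_0(t;k+1,n)&=g_n(t)-q\,\omega(t/n)H(t)^T(S_k-S_{k_+})/\sqrt n+O_p(\varepsilon^2),
&&t>k_+.
\end{align*}
The middle terms are uniformly $O_p(\varepsilon)$, again by Lemma~\ref{max}. The
indices $t\in K$ contribute at most $2m\eta_0^2/n$ to $w_0(k)$. Squaring and
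summing gives, uniformly in $k$,
\begin{equation}\label{lin}
\frac{w_0(k)-w_0(k^*)}{2\varepsilon}
=-\frac{V^T(S_k-S_{k^*})}{\sqrt{\ell_n}}+O_p(\varepsilon),\qquad
V=\frac qn\sum_{t\notin K}g_n(t)\omega(t/n)H(t).
\end{equation}
The vector $V$ is independent of $(Z_i)_{i\in K}$.

\emph{Step 2: the conditional variance.} Let $Q_{tt'}=H(t)^T\Sigma H(t')$.
Uniformly in $t,t'\notin K$,
\[
\E Q_{tt'}=(q-1)!\langle f_t,f_{t'}\rangle_n^{q-1}+O(1/n)
=(q-1)!\,\Gamma(t/n,t'/n)^{q-1}+o(1).
\]
The variance of $Q_{tt'}$ is $n^{-2(q-1)}\|\Sigma\|_q^{-2q}$ times a sum over
four tuples $I_1,\dots,I_4$, each of $q-1$ distinct times. Each term is a
coefficient bounded by one, multiplied by
\[
\sum_{l_1,\dots,l_4}\Sigma_{l_1l_2}\Sigma_{l_3l_4}
\cov(Z_{I_1,l_1}Z_{I_2,l_2},\,Z_{I_3,l_3}Z_{I_4,l_4}),\qquad
Z_{I,l}=\prod_{i\in I}Z_{i,l}.
\]
The covariance vanishes unless every time occurs at least twice, which leaves
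$O(n^{2(q-1)})$ choices of tuples. It is a sum of boundedly many products of
cumulants of orders two to four. In every product, one cumulant involves both an
index from $\{l_1,l_2\}$ and an index from $\{l_3,l_4\}$. The covariance is
therefore at most $C\sum_{a\le2<b}(1\vee|l_a-l_b|)^{-\nu}$ in absolute value, and
the sum over $l_1,\dots,l_4$ is $O(p)$. Hence $\var Q_{tt'}=O(1/p)$ uniformly.

We have $|g_n|\le\eta_0$, and $g_n$ is within $\Omega_0(m)=o_p(1)$ of the noise
path at the true split. It follows that $V^T\Sigma V\dto\zeta^2$, jointly with
the versions of $\xi_{1n},\xi_{2n}$ computed from $g_n$. These versions differ
from $\xi_{1n},\xi_{2n}$ by $o_p(1)$.

\emph{Step 3: the invariance principle.} Since
$\E\|H(t)\|_2^2\le C\sum_l\Sigma_{ll}^{q-1}/\|\Sigma\|_q^q\le C$, we have
$\|V\|_2=O_p(1)$. Because $\nu>2$, the sum of
$|\cum(Z_{1,l_1},\dots,Z_{1,l_4})|$ over any two of the indices is bounded.
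Together with
$2|v_{l_1}v_{l_2}v_{l_3}v_{l_4}|\le v_{l_1}^2v_{l_2}^2+v_{l_3}^2v_{l_4}^2$, this
yields $\E(v^TZ_1)^4\le C\|v\|_2^4$ for all $v\in\R^p$.

Given the data outside $K$, the variables $V^TZ_i/(V^T\Sigma V)^{1/2}$, $i\in K$,
are thus i.i.d.\ with mean zero, variance one and fourth moment $O_p(1)$. As
$\ell_n\to\infty$, the invariance principle under Lyapunov's condition applies
conditionally. Its Brownian limit is independent of $g$, and \eqref{lin}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{atom}]
Let $\hat z=(\hat k-k^*)/\ell_n$ and $E_n=\{\xi_{1n}\wedge\xi_{2n}>0\}$. Since
$m_n/\ell_n\to\infty$, \eqref{joint} gives the asserted infinite limits off
$E_n$. It also gives $P(E_n,\,|\hat k-k^*|>m_n)\to0$.

Let $|k-k^*|\le m_n$ and $z=(k-k^*)/\ell_n$. On the contaminated segment,
\eqref{size} gives $|D_c|\le\eta_c\varepsilon^{c/q}|z|^c$. For $1\le c<q$,
\[
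\rho_c\varepsilon^{c/q-1}\le Cp^{-1/(2q)}\varepsilon^{-(q-1)/q}
=C\big(\gamma^{2q-2}/p^{2q-1}\big)^{1/\{2q(2q-1)\}}\to0.
\]
So $D_1+\dots+D_{q-1}=o_p(\varepsilon)(1+|z|^q)$ uniformly. Expanding the square
and using \eqref{inner} and $\ell_n\to\infty$, we get
\begin{equation}\label{drift}
w(k)-w_0(k)=2\varepsilon\big\{\xi_{1n}z_+^q+\xi_{2n}z_-^q+o_p(1)(1+|z|^q)\big\}+r_n(k),
\end{equation}
uniformly, where $0\le r_n(k)\le O_p(\varepsilon^2)(1+|z|^q)^2$.

We show that $\hat z\one_{E_n}$ is tight. Fix $a>0$ and consider the event that
$\xi_{1n}\wedge\xi_{2n}>a$, $w(k^*)<1/a$ and $|\hat z|\ge1$. By maximality,
$w(\hat k)\le w(k^*)D(\hat k;1,n)^2/D(k^*;1,n)^2$. Outside a set of vanishing
probability, \eqref{num} and \eqref{drift} then imply
\[
a\varepsilon|\hat z|^q\le|w_0(\hat k)-w_0(k^*)|
+\frac C{a\gamma}|D(\hat k;1,n)-D(k^*;1,n)|.
\]
By \eqref{Dq} and \eqref{mod}, the maximum of the right side over
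$|k-k^*|\le2^{j+1}\ell_n$ has expectation at most $C_a\varepsilon2^{j/2}$.
Markov's inequality bounds the contribution of the shell
$2^j\le|\hat z|<2^{j+1}$ by $C_a2^{-j(q-1/2)}$. These bounds are summable, and
letting $a\downarrow0$ proves tightness.

On bounded ranges of $z$, \eqref{Dq} and \eqref{mod} give
\[
D(k;1,n)/D(k^*;1,n)=1+O_p(\varepsilon^2+\gamma^{-1/q}\varepsilon)=1+o_p(\varepsilon).
\]
The estimator $\hat k$ minimizes
\[
\frac1{2\varepsilon}\Big\{w(k)\frac{D(k^*;1,n)^2}{D(k;1,n)^2}-w(k^*)\Big\}.
\]
By Lemma~\ref{local} and \eqref{drift}, this process converges on compact sets to
$\zeta B(z)+\xi_1z_+^q+\xi_2z_-^q$, jointly with $(\xi_{1n},\xi_{2n})$. When
$\xi_1,\xi_2>0$ the limit tends to infinity as $|z|\to\infty$. Its minimizer is
unique by the Kim--Pollard lemma, applied conditionally on $g$. It is nonzero
because $B$ takes values below $-|z|$ arbitrarily close to zero. Tightness and
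the subsequence argument used for \eqref{joint} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{center}]
In this proof constants do not depend on $q$. For fixed $q$, Lemma~\ref{exp} and
\eqref{Dq} show that $D$ converges weakly to $G+\gamma_qJ$, where
$J(r;a,b)=\{(r\wedge\tau)-a\}_+^q\{b-(r\vee\tau)\}_+^q$. Let $T_q(r)$ be the SN
ratio computed from this limit. In any joint subsequential limit, the limit
$\hat r_q$ of $\hat k_q/n$ maximizes $T_q$ on the event that its denominator is
positive on $[0,1]$. Step 2 below shows that this event has probability tending
to one. It thus suffices to prove $q(\hat r_q-1/2)\dto\Lambda$ for any such
sequence of maximizers.

\emph{Step 1: the noise in the denominator becomes deterministic.} Let $\pi$ be
the $\mathrm{Beta}(q+1,q+1)$ law, and let $\bar G(v,r)$ be $G(vr;0,r)$ scaled to
unit variance. By \eqref{cov},
\[
\int_0^rG(u;0,r)^2du=q!\,\mathrm{Be}(q+1,q+1)\,r^{3q+1}R(r),\qquad
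R(r)=\int\bar G(v,r)^2\,\pi(dv).
\]
The correlation of $\bar G(v,r)$ and $\bar G(v',r)$ is
$\exp(-\frac q2|\logit v-\logit v'|)\le e^{-2q|v-v'|}$. The density of $\pi$ is
at most $C\sqrt q$. Hence $\E R(r)=1$ and $\var R(r)\le Cq^{-1/2}$.

For $1/4\le r<r'\le1$, the correlation of $\bar G(v,r)$ and $\bar G(v,r')$ is
\[
\varrho=\Big\{\frac{(r-vr')_+}{(1-v)\sqrt{rr'}}\Big\}^q\ge1-\frac{4q(r'-r)}{1-v}.
\]
We have $\E\{\bar G(v,r)^2-\bar G(v,r')^2\}^2=4(1-\varrho^2)$ and
$\int(1-v)^{-1}\pi(dv)\le3$. Jensen's inequality therefore gives
$\E\{R(r)-R(r')\}^2\le Cq(r'-r)$. Combining the two bounds,
\[
\|R(r)-R(r')\|_{L^2}\le C\min\{q^{-1/4},\,q^{1/2}(r'-r)^{1/2}\}
\le Cq^{-1/16}(r'-r)^{1/8}.
\]
These increments lie in the second Wiener chaos, where
$\|\cdot\|_{L^{16}}\le15\|\cdot\|_{L^2}$ \citep[Theorem 5.10]{ja}. So
$\E|R(r)-R(r')|^{16}\le Cq^{-1}(r'-r)^2$. Kolmogorov's chaining bound, with
$\var R(1)\to0$, shows that $\sup_{1/4\le r\le1}|R(r)-1|\to0$ in probability. The
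same holds for the time-reversed version $R'$.

\emph{Step 2: rescaling.} Put $r=\{1+\tanh(2s/q)\}/2$, so that $\logit r=4s/q$.
By \eqref{cov}, the process
\[
Y_q(s)=G(r;0,1)\big/\sqrt{q!\,r^q(1-r)^q}
\]
has exactly the law of $Y$. If $\gamma_q=0$, then $T_q(r)$ is a constant multiple
of $Y_q(s)^2\lambda_q(s)$, where
\[
\lambda_q(s)=\frac{2\{4r(1-r)\}^q}{(2r)^{3q+1}R(r)+(2-2r)^{3q+1}R'(1-r)}.
\]
Step 1 gives $\lambda_q(s)\to1/\cosh(6s)$ in probability, uniformly on compact
sets. With probability tending to one, $R$ and $R'$ exceed $1/2$ on $[1/2,1]$. On
this event, with $y=2|s|/q$,
\[
\lambda_q(s)\le4\{\cosh y\,(1+\tanh y)\}^{-2q}=4e^{-4|s|}\quad\text{for all }s.
\]
On the same event, the square root of the denominator without drift is at least
$C^{-q}\sqrt{q!}$ for all $r\in[0,1]$.

The drift changes this square root by at most $\gamma_q$. Since
$J(r;0,1)\le r^q(1-r)^q$, it changes $Y_q$ by at most $\gamma_q/\sqrt{q!}$. Both
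effects are negligible, because $\gamma_qC^q/\sqrt{q!}\to0$. By stationarity,
$\sup_sY_q(s)^2e^{-|s|}=O_p(1)$. A constant multiple of $T_q(r)$ therefore equals
$Y_q(s)^2/\cosh(6s)+o_p(1)$, uniformly in $s\in\R$.

The process $Y(s)^2/\cosh(6s)$ is continuous, vanishes at infinity and has a
positive maximum. Its maximizer is unique by the Kim--Pollard lemma, applied to
$\pm Y(s)/\sqrt{\cosh(6s)}$ on two copies of $\R$. Hence the value $\hat s_q$
that corresponds to $\hat r_q$ converges in law to $\Lambda$. So does
$q(\hat r_q-1/2)=(q/2)\tanh(2\hat s_q/q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{scalar}]
The statistic is unchanged if the data change sign, so assume $\delta<0$. Put
$\gamma=\sqrt n|\delta|/\sigma$ and $m_n=n/\gamma$. Both tend to infinity. Let
$D(t;s,e)=(\sigma\sqrt n)^{-1}\sum_{i=s}^t(X_i-\bar X_{s:e})$ for $s\le t\le e$,
and let $D=0$ otherwise. Then $D=D_0+D_1$, where $D_0$ is computed from the $Z_i$
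and
\[
D_1(t;s,e)=\frac\gamma n\,\frac{[(t\wedge k^*)-s+1]_1\,[e-(t\vee k^*)]_1}{e-s+1}.
\]
There are no mixed terms. We have
$|D_0|\le\eta_0:=4\max_k|S_k|/(\sigma\sqrt n)=O_p(1)$. For $m=o(n)$, moving the
split from $k^*$ by at most $m$ changes the values of $D_0$ in the statistic by
at most
\begin{equation}\label{smod}
Cn^{-1/2}\max_{|k-k^*|\le m}|S_k-S_{k^*}|+C\eta_0m/n.
\end{equation}
This is $o_p(1)$ by the invariance principle.

For $k=k^*+m$ and $t\le k^*$ we have $D_1(t;1,k)=(t/k)(m/m_n)$, and symmetrically
for $k<k^*$. The three bounds that open the proof of Theorem~\ref{rate}(i) thus
hold with $q=1$, and that proof gives $\hat k_{SZ}-k^*=O_p(m_n)$.

The expansion in the proof of Theorem~\ref{limit} now holds with $q=1$. Here $g$
consists of independent Brownian bridges on $[0,\tau]$ and $[\tau,1]$, and
$\omega$ equals $u/\tau$ and $(1-u)/(1-\tau)$ on the two pieces. This gives
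\[
\beta_1=\frac\tau3,\qquad
\var\xi_1=2\tau^3\int_0^1\!\!\int_0^vu^2v(1-v)\,du\,dv=\frac{\tau^3}{45}.
\]
On $x\ge0$ the minimum of $\mathcal W$ is attained at $\sqrt{\tau/5}\,(N_1)_+$ and
lies below $\mathcal W(0)$ by $\tau^2(N_1)_+^2/15$. The other side is symmetric.
This proves the first assertion, jointly with the convergence of
$(\xi_{1n},\xi_{2n})$. It also gives $\limsup P(|\hat k_{SZ}-k^*|\le a_n)\le1/4$.

Under the moment condition, $\E\eta_0^2\le C$, and \eqref{smod} has second moment
at most $Cm/n$. So the bounds \eqref{mod} hold with $c=0$ for the increments in
the statistic and $m\le2m_n$. Put $\ell_n=\sigma^2/\delta^2$ and
$\varepsilon=1/\gamma$. The analogue of \eqref{inner} gives, uniformly over
$|k-k^*|\le m_n$,
\[
w(k)-w_0(k)\ge2\varepsilon\{\xi_{1n}z_++\xi_{2n}z_-+o_p(1)|z|\},\qquad
z=(k-k^*)/\ell_n.
\]
This does not require $\ell_n\to\infty$, because $[m]_1=m$. The shell argument in
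the proof of Theorem~\ref{atom} applies with $q=1$, with summable bounds
$C_a2^{-j/2}$. It shows that $\delta^2(\hat k_{SZ}-k^*)\one_{E_n}$ is tight. Since
$P(E_n)\to1/4$, we obtain $\liminf P(|\hat k_{SZ}-k^*|\le a_n)\ge1/4$.
\end{proof}

\end{document}
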